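\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\head}[1]{\par\vspace{0.35cm}\noindent #1\ }

\begin{document}
\begin{center}
{\Large Privacy thresholds for asymptotically minimax prediction\\[3pt]
in multinomial models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}
\noindent
Differential privacy, Dirichlet prior, geometric mechanism,
Kullback--Leibler divergence, second-order minimaxity

\begin{center}
{\bf Summary}
\end{center}

We study how far asymptotically minimax one-step-ahead prediction under
Kullback--Leibler loss can be strengthened by requiring $\eps$-differential
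privacy, with $\eps$ fixed. Consider the binomial model with $N$ trials
($k=2$), or the $k$-cell multinomial model with a Poisson sample size of mean
$N$ and privacy under insertion or deletion of an observation. Let $k$ be
fixed, and let all cell probabilities be at least $\tau_N$, where $\tau_N\to0$
and $N\tau_N\to\infty$. It is shown that the minimax risk is
$(k-1)/(2N)+\OO(N^{-2})$, as in Komaki's nonprivate theorem, if and only if
$\cosh\eps\ge7$. Otherwise the second term is positive and of order
$N^{-2}\tau_N^{-1}$, and its coefficient is found exactly. On the whole
simplex, the leading constant of the minimax risk in these two models is
characterized. It equals the nonprivate constant if and only if
$\eps\ge\eps_*$, where $\operatorname{arccosh}7<\eps_*\le\log50$. For
multinomial samples of fixed size, with privacy under replacement of an
observation, the $\OO(N^{-2})$ remainder on the truncated simplex holds for
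every $k$ if and only if $\cosh(\eps/2)\ge7$.

\section{Introduction}

We observe counts $X=(X_1,\ldots,X_k)$, $k\ge2$, and wish to predict the cell
of one further observation. The vector $\theta$ of cell probabilities belongs to
\[
\Delta_\tau:=\Bigl\{\theta\in\mathbb R^k \Bigm| \theta_i\ge\tau\ (i=1,\ldots,k),\
\sum_i\theta_i=1\Bigr\}.
\]
Two sampling models are treated, each with its usual notion of adjacent data.
Let $e_i$ denote the $i$-th unit vector.
\begin{description}
\item[\rm(M)] $X$ is multinomial with index $N$. Two count vectors are adjacent
if they differ by $e_i-e_j$, so that one observation is replaced. The case $k=2$
is the binomial model.
\item[\rm(P)] The sample size is Poisson with mean $N$, so that the $X_i$ are
independent $\mathrm{Po}(N\theta_i)$. Two count vectors are adjacent if they
differ by $\pm e_i$, so that one observation is inserted or deleted.
\end{description}
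A predictive density is a random element $q$ of $\Delta_0$ whose distribution is
determined by $X$. It is $\eps$-private (Dwork et al., 2006) if
\[
\Prob(q\in A\mid X=x)\le e^{\eps}\,\Prob(q\in A\mid X=x')
\]
for all Borel sets $A$ and all adjacent $x,x'$. Nothing is lost by using only the
counts, because the observations can first be permuted at random. The risk and
the private minimax risk are
\[
R(\theta,q):=\E_\theta\sum_{i=1}^k\theta_i\log\frac{\theta_i}{q_i},\qquad
V_N(\eps,\tau):=\inf_{q\ \eps\text{-private}}\ \sup_{\theta\in\Delta_\tau}R(\theta,q).
\]
Throughout, $\eps>0$ is fixed as $N\to\infty$, and so is $k$ unless stated
otherwise.

For model (M) without privacy, Komaki (2012) proved that the minimax risk on
$\Delta_{\tau_N}$ is
\begin{equation}\label{komaki}
\frac{k-1}{2N}-\frac{(k-1)\{1+(7+2\sqrt6)k\}}{12N^2}+\oo(N^{-2})
\end{equation}
if $\tau_N$ decreases, $N^{3/4}\tau_N\to\infty$ and $N^{1/\hat\alpha}\tau_N\to0$,
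where $\hat\alpha=1+1/\sqrt6$. The value is attained by adding $\hat\alpha$ to
each count. This number arises because adding $\alpha$ produces the term
$\{(\alpha-1)^2-1/6\}/(2N^2\theta_i)$ in the risk. If noise of variance
$\sigma^2$ is added to the count, $1/6$ becomes $1/6-\sigma^2$. Thus there is
room in Komaki's theorem for some noise, but apparently only for
$\sigma^2\le1/6$. The geometric noise used to make a count $\eps$-private has
variance
\[
\sigma^2=\sigma^2(\eps):=\frac1{\cosh\eps-1},
\]
which equals $1/6$ at $\eps_0:=\operatorname{arccosh}7\simeq2.634$.

We show that this limit binds every private predictive density. Suppose that
\begin{equation}\label{tau}
\tau_N\to0\quad\text{and}\quad N\tau_N\to\infty .
\end{equation}
Then, in the binomial model and in model (P),
\[
V_N(\eps,\tau_N)-\frac{k-1}{2N}=
\begin{cases}
\OO(N^{-2}),&\eps\ge\eps_0,\\[3pt]
\dfrac{(k-1)\kappa(\eps)+\oo(1)}{N^2\tau_N},&\eps<\eps_0.
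\end{cases}
\]
Here $\kappa(\eps):=z_\mu^2/2$, where $\mu:=\sqrt{\sigma^2-1/6}$ and $z_\mu$ is the
largest positive zero of the modified Bessel function $K_{\mathrm i\mu}$. In the
binomial model with $\eps>\eps_0$, adding $1+\sqrt{1/6-\sigma^2}$ to noisy counts
is minimax up to $\oo(N^{-2})$. In model (M), the remainder is $\OO(N^{-2})$ for
every $k$ exactly when $\eps\ge2\eps_0$.

Without truncation the effect reaches the leading term. In the binomial model,
and in model (P) for any $k=\oo(N)$, we prove that
\[
V_N(\eps,0)=\frac{k-1}{N}\{\rho(\eps)+\oo(1)\},
\]
where $\rho(\eps)$ is the value of a one-dimensional Poisson problem. There is a
number $\eps_*\in(\eps_0,\log50]$ such that $\rho(\eps)=1/2$ for
$\eps\ge\eps_*$ and $\rho(\eps)>1/2$ for $\eps<\eps_*$.

The nonprivate constant $1/2$ on the whole simplex is due to Braess and Sauer
(2004), following Krichevskiy (1998). The number $1/\sqrt6$ also occurs in the
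pointwise expansions of Aslan (2006). The closest work on private prediction is
Ye, Feldman and Talwar (2025), who determine the minimax risk under Poisson
sampling up to constant factors. To our knowledge, neither the leading constant
nor a threshold in $\eps$ was known. At a fixed regular parameter value, privacy
has no first-order cost for any fixed $\eps$ (Smith, 2011), so the thresholds
come from the boundary of the simplex.

Several of our tools are borrowed. Optimality of geometric noise for one count
was discovered by Ghosh, Roughgarden and Sundararajan (2012), and was developed
for tests by Awan and Slavkovi\'c (2018) and for supermodular decision problems
by Schmutte and Yoder (2022). Lemmas 1 and 4(2) are versions of this principle.
The reduction of second-order minimaxity to an eigenvalue problem goes back to
Levit (1980) and Bickel (1981); see Johnstone and MacGibbon (1992) for Poisson
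means.

Section 2 contains a uniform risk expansion for noisy counts and a lower bound on
the Bayes risks of all private predictive densities. The minimax results are
proved in Section 3 and discussed in Section 4.

\section{Asymptotic evaluation of risks}

Put $\ell(u,v):=u\log(u/v)-u+v$, with $\ell(0,v)=v$. The loss is
$\sum_i\ell(\theta_i,q_i)$. The function $\ell$ is convex and nonnegative, and
\begin{equation}\label{ell}
\frac{(u-v)^2}{2\max(u,v)}\le\ell(u,v)\le\frac{(u-v)^2}{2\min(u,v)},\qquad
\ell(u,v+\eta)\le\ell(u,v)+\eta\quad(\eta>0).
\end{equation}
If $\Lambda\ge0$ is a random variable with mean $m$, then
\begin{equation}\label{pyth}
\E\ell(\Lambda,v)=\E\ell(\Lambda,m)+\ell(m,v).
\end{equation}

Let $p:=e^{-\eps}$, and let $Z$ have the distribution
$\Prob(Z=z)=\frac{1-p}{1+p}p^{|z|}$ on the integers. Then $\E Z^2=\sigma^2$ and
$\E Z^4=\sigma^2+6\sigma^4$. For a positive function $\delta$ on
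$\{0,1,\ldots\}$, define
\[
q^\delta_i:=\frac{\delta(Y_i)}{S_\delta},\qquad Y_i:=(X_i+Z_i)_+,\qquad
S_\delta:=\sum_j\delta(Y_j),
\]
where the $Z_i$ are copies of $Z$ independent of $X$. In the binomial model we
take $Z_2=-Z_1$. Otherwise we take the $Z_i$ independent. Then $q^\delta$ is
$\eps$-private in the binomial model and in (P), and it is $2\eps$-private in (M)
for every $k$.

For a single count $X$ with mean $\lambda$, put $\vt=\lambda/N$ if $X$ is binomial
with index $N$, and $\vt=0$ if $X$ is Poisson. Define
$r_\delta(\lambda,\vt):=\E\ell(\lambda,\delta(Y))$, where $Y=(X+Z)_+$. With
$\lambda_i=N\theta_i$ and the corresponding $\vt_i$, direct substitution gives
\begin{equation}\label{cells}
NR(\theta,q^\delta)=\sum_{i=1}^k r_\delta(\lambda_i,\vt_i)-\E\ell(N,S_\delta).
\end{equation}

The first theorem adapts the expansion of Komaki (2012, Theorem 1) to noisy
counts.

\head{Theorem 1.}
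The following expansions are uniform in $\vt$. They also hold without noise,
with $\sigma^2=0$.

(1) Let $\delta(y)=y+\alpha+c/(y+\alpha)$ for all large $y$, where
$\alpha=1+\nu>0$ and $c\ge0$. Then, for $\lambda\ge1$,
\[
r_\delta(\lambda,\vt)=\frac{1-\vt}2+\frac{\nu^2+\sigma^2-1/6}{2\lambda}
+\frac{(\alpha-1/2)\vt+\vt^2/12}{\lambda}+\frac{\gamma}{\lambda^2}
+\OO(\lambda^{-5/2}+\vt\lambda^{-2}),
\]
where $\gamma=(\nu^2+\sigma^2-1/6)/2-\nu^3/3-\nu\sigma^2-c(1-\nu)$.

(2) Let $b$ be a $C^2$ function with compact support in $(0,\infty)$, and let
$\delta(y)=y+1+b(y/L)$. Then, as $L\to\infty$, uniformly in $t\ge1$,
\[
r_\delta(Lt,\vt)=\frac{1-\vt}2+\frac1L\Bigl\{b'(t)+\frac{b(t)^2+\sigma^2-1/6}{2t}\Bigr\}
+\OO\Bigl(L^{-3/2}+\frac{\vt}{Lt}\Bigr).
\]
\qed

\head{Proof.}
We may assume that $\lambda$ is large. Put $\xi=X-\lambda$ and
$\mathcal E=\{|\xi|+|Z|\le\lambda/2\}$. The probability of $\mathcal E^c$ is
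exponentially small in $\lambda$, and $\ell(\lambda,\delta(Y))\le C(1+\lambda^2+Y)$.
By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes an exponentially
small amount to the expectation of the loss and of any polynomial in $\xi$ and
$Z$. We have $\E|\xi|^j=\OO(\lambda^{j/2})$ and
\begin{gather*}
\E\xi^2=\lambda(1-\vt),\qquad \E\xi^3=\lambda(1-\vt)(1-2\vt),\qquad
\E\xi^4=3\lambda^2(1-\vt)^2+\lambda+\OO(\vt\lambda),\\
\E\xi^5=10\lambda^2+\OO(\vt\lambda^2+\lambda),\qquad
\E\xi^6=15\lambda^3+\OO(\vt\lambda^3+\lambda^2).
\end{gather*}
Let $a$ range over a bounded set, and put $v=a+Z$ and $d=\lambda+\xi+v$. On
$\mathcal E$,
\[
\ell(\lambda,d)=\sum_{j=2}^6\frac{(-1)^j(\xi+v)^j}{j\lambda^{j-1}}
+\OO(|\xi+v|^7\lambda^{-6}).
\]
Hence, up to $\OO(\lambda^{-5/2}+\vt\lambda^{-2})$, the expectation
$\E[\ell(\lambda,d);\mathcal E]$ equals
\begin{equation}\label{basic}
\frac{1-\vt}2+\frac1\lambda\E\Bigl\{\frac{v^2}2-v+\frac5{12}
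+\vt\Bigl(v-\frac12\Bigr)+\frac{\vt^2}{12}\Bigr\}
+\frac1{\lambda^2}\E\Bigl\{-\frac{v^3}3+\frac{3v^2}2-2v+\frac34\Bigr\}.
\end{equation}
For bounded $h$, we also have
$\ell(\lambda,d+h)-\ell(\lambda,d)=h(d-\lambda)/d+\OO(h^2/\lambda)$ on $\mathcal E$.

For (1), take $a=\alpha$ and $h=c/d$. Since
\[
\frac{d-\lambda}{d^2}=\frac{\xi+v}{\lambda^2}-\frac{2(\xi+v)^2}{\lambda^3}
+\OO(|\xi+v|^3\lambda^{-4}),
\]
the correction to \eqref{basic} is
$c(\alpha-2)\lambda^{-2}+\OO(\lambda^{-5/2}+\vt\lambda^{-2})$. Substituting
$v=1+\nu+Z$ gives (1).

For (2), take $\lambda=Lt$, $a=1+b(t)$ and $h=b(Y/L)-b(t)$. The functions $tb'(t)$
and $t^2b''(t)$ are bounded. Thus
$h=tb'(t)(\xi+Z)/\lambda+\OO((\xi+Z)^2/\lambda^2)$ on $\mathcal E$, and the
correction to \eqref{basic} is $tb'(t)(1-\vt)/\lambda+\OO(\lambda^{-3/2})$.
\qed

\head{Corollary 1.}
Let $\delta$ be as in Theorem 1(1) or 1(2). In both models, uniformly in
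$\theta\in\Delta_0$ and in large $L$,
\[
NR(\theta,q^\delta)\le\frac{k-1}2+\sum_{i=1}^k
\Bigl\{r_\delta(\lambda_i,\vt_i)-\frac{1-\vt_i}2\Bigr\}+\OO(N^{-1}).
\]
\qed

\head{Proof.}
In (M), this follows from \eqref{cells} and $\ell\ge0$. In (P), we need
$\E\ell(N,S_\delta)\ge1/2-\OO(N^{-1})$. There is a constant $C\ge1$ such that
$|\delta(y)-y|\le C$ and $|\delta(y+1)-\delta(y)-1|\le C/(y+1)$. Put $S=\sum_iX_i$
and $\Xi=S_\delta-S$, so that $|\Xi|\le kC+\sum_i|Z_i|$. The Poisson identity
$\E(X-\lambda)f(X)=\lambda\E\{f(X+1)-f(X)\}$ yields
\[
|\E(S-N)\Xi|\le\sum_i\lambda_i\E\frac{C}{Y_i+1}
\le C\sum_i\lambda_i\E\frac{1+|Z_i|}{X_i+1}=\OO(1).
\]
Therefore $\E(S_\delta-N)^2=N+\OO(1)$ and $\E(S_\delta-N)^3=\OO(N)$. It remains to
apply $w-\log(1+w)\ge w^2/2-w^3/3$ to $w=S_\delta/N-1$.
\qed

\vspace{0.35cm}
We turn to lower bounds. Let $U$ be a Lipschitz function with compact support in
$(0,\infty)^{k-1}$ and $\int U^2=1$. Let $T=(T_1,\ldots,T_{k-1})$ have density
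$U^2$, and define a prior by $\theta_i=\tau T_i$ for $i<k$. Put
\[
g_i:=2T_i\frac{\partial_iU(T)}{U(T)}\quad(i<k),\qquad g_k:=0,\qquad
\beta_i:=g_i-\theta_i\sum_jg_j .
\]
These variables are square integrable. Let $B_N$ be the infimum of the Bayes risk
over all $\eps$-private predictive densities.

\head{Theorem 2.}
(1) Suppose that $\tau=1$ and that the support of the prior lies in the interior
of the simplex. Then $B_N\ge(k-1)/(2N)-\OO(N^{-2})$ in both models. In (M),
\[
B_N\ge\frac{k-1}{2N}+\frac1{N^2}\Bigl\{\sum_{i=1}^k
\E\frac{\sigma^2-1/6-\beta_i^2}{2\theta_i}-\frac{k(k-1)}2+\frac1{12}+\oo(1)\Bigr\}.
\]

(2) Suppose that $\tau=\tau_N$ satisfies \eqref{tau}. Then, in both models,
\[
B_N\ge\frac{k-1}{2N}+\frac1{N^2\tau_N}\Bigl\{\sum_{i=1}^{k-1}
\E\frac{\sigma^2-1/6-g_i^2}{2T_i}+\oo(1)\Bigr\}.
\]

(3) In (2), suppose further that the model is (M) and that the $T_i$ are
independent with a common density not depending on $k$. Then $\sigma^2$ can be
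replaced by numbers $s_k$ that tend to $\sigma^2(\eps/2)$ as $k\to\infty$.
\qed

\vspace{0.35cm}
The proof extracts a limiting noise from an arbitrary private predictive density.
Lemmas 1 and 2 bound the size of that noise. All lemmas are proved in the
Appendix.

\head{Lemma 1.}
Let $0<p_1,p_2<1$. Suppose that a real random variable $W$ satisfies
$\E h(W-1)\ge p_1\E h(W)$ and $\E h(W+1)\ge p_2\E h(W)$ for every Borel $h\ge0$.
Then
\[
\E W^2\ge\frac{p_1}{(1-p_1)^2}+\frac{p_2}{(1-p_2)^2}.
\]
For $p_1=p_2=p$, the right-hand side is $\sigma^2$.
\qed

\head{Lemma 2.}
For infinitely many $n$, let $(T,W)$ be a random element of
$\mathbb R^n\times\mathbb R^n$. Suppose that every $T_i$ has the same
distribution, which does not depend on $n$ and has compact support in
$(0,\infty)$. Suppose also that $\E h(T,W+e_i-e_j)\ge p\,\E h(T,W)$ for all $i,j$
and every Borel $h\ge0$. Then
\[
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\E\frac{W_i^2}{T_i}
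\ge\sigma^2(\eps/2)\,\E\frac1{T_1}.
\]
\qed

\head{Proof of Theorem 2.}
Expectations include integration over the prior. Put $S=\sum_iX_i$,
$m_i(X)=\E(\theta_i\mid X)$ and $\bar\beta_i(X)=\E(\beta_i\mid X)$. In both models
the likelihood is proportional to $\prod_j\theta_j^{X_j}$. The vector field
$\theta_i(e_i-\theta)$ on the simplex has divergence $1-k\theta_i$. The derivatives
of the log likelihood and of the log prior density along it are $X_i-S\theta_i$
and $\beta_i$. Integration by parts gives
\begin{equation}\label{mean}
m_i(X)=\frac{X_i+1+\bar\beta_i(X)}{S+k}.
\end{equation}
Let $q^0_i=(X_i+1)/(S+k)$. By \eqref{pyth}, every $q$ satisfies
\begin{equation}\label{three}
\E R(\theta,q)=\E R(\theta,q^0)-\sum_i\E\ell(m_i,q_i^0)+\sum_i\E\ell(m_i,q_i).
\end{equation}
We evaluate the three terms in turn.

For the first term, use \eqref{cells} and Theorem 1(1) without noise. In (P), the
same theorem with $\alpha=k$ gives $\E\ell(N,S+k)=1/2+\OO(N^{-1})$. Uniformly on
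the support of the prior, we obtain
\begin{equation}\label{first}
R(\theta,q^0)=\frac{k-1}{2N}-\frac1{N^2}\Bigl(\sum_i\frac1{12\theta_i}+C_N\Bigr)
+\oo(N^{-2}\tau^{-1}),
\end{equation}
where $C_N=k(k-1)/2-1/12$ in (M) and $C_N=\OO(1)$ in (P).

For the second term, put $H_i=N^2\tau/\{(S+k)^2\min(m_i,q_i^0)\}$. By \eqref{ell},
\eqref{mean} and Jensen's inequality,
$N^2\tau\,\E\ell(m_i,q_i^0)\le\E(\beta_i^2H_i)/2$. The ratios $S/N$,
$q_i^0/\theta_i$ and $m_i/\theta_i$ tend to one in probability, so
$H_i-\tau/\theta_i\to0$ in probability. Moreover, $\E(H_i^2\mid\theta)$ is bounded,
because $m_i/\tau$ is bounded below and $\E(X+1)^{-j}\le j!\lambda^{-j}$ for a
binomial or Poisson count with mean $\lambda$. Since
$|\beta_i|\le2\sum_j|g_j|$, the variables $\beta_i^2H_i$ are uniformly integrable.
Thus
\begin{equation}\label{second}
N^2\tau\,\E\ell(m_i,q_i^0)\le\E\frac{\tau\beta_i^2}{2\theta_i}+\oo(1).
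\end{equation}
The third term of \eqref{three} is nonnegative, and the first assertion of (1)
follows. From now on, case (1) refers to model (M).

For the third term, let $I=\{1,\ldots,k\}$ and $T_k=\theta_k$ in case (1), and let
$I=\{1,\ldots,k-1\}$ in case (2). Let $e$ be any $e_i-e_j$ with $i\ne j$ in (M),
or any $e_i$ with $i<k$ in (P). The ratio of the probabilities of $X+e$ and $X$
given $\theta$ is $\theta_iX_j/\{(X_i+1)\theta_j\}$ or $N\theta_i/(X_i+1)$,
respectively, and it tends to one in probability. Hence
\begin{equation}\label{tv}
\text{the laws of $(T,X)$ and $(T,X+e)$ are at total variation distance $\oo(1)$.}
\end{equation}
In particular, we can ignore the event that $X+e$ is not a possible count vector.

The variable $\beta_i$ converges in $L^2$ to a fixed function of $T$. That function
can be approximated in $L^2$ by bounded continuous functions, and
$X_j/(N\tau)\to T_j$ in probability for $j<k$. Since conditional expectation is an
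$L^2$ projection, $\bar\beta_i(X)-\beta_i\to0$ in $L^2$. By \eqref{tv},
$\bar\beta_i(X+e)-\beta_i\to0$ in probability as well. It follows from
\eqref{mean} that, on the coordinates in $I$,
\begin{equation}\label{step}
N\{m(X+e)-m(X)\}\to e\quad\text{in probability}.
\end{equation}
In (P) we have used here that $m_i\to0$ for $i\in I$.

Take any sequence of $\eps$-private predictive densities, and a subsequence along
which $N^2\tau\sum_{i\in I}\E\ell(m_i,q_i)$ has a finite limit $J$. Put
$W_i^{(N)}=N(q_i-m_i)$ for $i\in I$. By \eqref{ell},
\[
N^2\tau\,\ell(m_i,q_i)\ge\frac{(W_i^{(N)})^2}{2\{m_i/\tau+|W_i^{(N)}|/(N\tau)\}}.
\]
The ratio $m_i/\tau$ is bounded and tends to $T_i$ in probability. Hence $W^{(N)}$
is tight. Along a further subsequence, $(T,W^{(N)})$ converges in law to some
$(T,W)$, and Fatou's lemma gives
\begin{equation}\label{third}
J\ge\sum_{i\in I}\E\frac{W_i^2}{2T_i}.
\end{equation}

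Let $q'$ be the output of the procedure at $X+e$, and let $h\ge0$ be bounded and
uniformly continuous. All vectors are now restricted to $I$. By \eqref{tv},
$\E h(T,N\{q'-m(X+e)\})$ tends to $\E h(T,W)$. By privacy, replacing $q'$ by $q$
changes this expectation by a factor between $p$ and $1/p$. By \eqref{step}, the
new expectation tends to $\E h(T,W-e)$. Therefore
\begin{equation}\label{shift}
\E h(T,W\pm e)\ge p\,\E h(T,W).
\end{equation}
This is an inequality between measures, so it holds for every Borel $h\ge0$.

For each $i\in I$, some admissible $e$ has $i$-th coordinate one. Lemma 1, applied
to the law of $W_i$ weighted by $1/T_i$, gives
$\E(W_i^2/T_i)\ge\sigma^2\E(1/T_i)$. Combining this with \eqref{three},
\eqref{first}, \eqref{second} and \eqref{third} proves (1) and (2). For (2), note
that $\beta_i\to g_i$ in $L^2$ and $\tau/\theta_k\to0$.

For (3), choose for each $k$ the predictive densities and the subsequence so that
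$J$ is the lower limit of $\inf_qN^2\tau\sum_{i\in I}\E\ell(m_i,q_i)$. If this limit
is infinite, there is nothing to prove for that $k$. Otherwise \eqref{shift} holds
for all $e=e_i-e_j$. Now apply Lemma 2 with $n=k-1$ to \eqref{third}.
\qed

\section{Minimax private predictive densities}

We begin with the truncated simplex.

\head{Theorem 3.}
Suppose that $\{\tau_N\}$ satisfies \eqref{tau}.

(1) Let $\cosh\eps\ge7$. In the binomial model and in (P),
$V_N(\eps,\tau_N)=(k-1)/(2N)+\OO(N^{-2})$. In the binomial model,
\[
V_N(\eps,\tau_N)=\frac1{2N}-\frac{2\alpha(\alpha-1)+11/12}{N^2}+\oo(N^{-2}),
\qquad\alpha=1+\sqrt{1/6-\sigma^2}.
\]
This expansion is attained by $q^\delta$, with $\delta(y)=y+\alpha$ if
$\cosh\eps>7$ and $\delta(y)=y+1+1/(y+1)$ if $\cosh\eps=7$.

(2) Let $\cosh\eps<7$. In the binomial model and in (P),
\[
V_N(\eps,\tau_N)=\frac{k-1}{2N}+\frac{(k-1)\kappa(\eps)+\oo(1)}{N^2\tau_N}.
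\]
In (M), the right-hand side is a lower bound for every $k$.

(3) In (M), the relation $V_N(\eps,\tau_N)=(k-1)/(2N)+\OO(N^{-2})$ holds for every
fixed $k$ if and only if $\cosh(\eps/2)\ge7$. If $\cosh(\eps/2)<7$, the lower and
upper limits as $N\to\infty$ of
\[
\frac{N^2\tau_N}{k-1}\Bigl\{V_N(\eps,\tau_N)-\frac{k-1}{2N}\Bigr\}
\]
both tend to $\kappa(\eps/2)>0$ as $k\to\infty$.
\qed

\vspace{0.35cm}
The next lemma supplies matching priors and predictive densities for (2) and (3).

\head{Lemma 3.}
Let $\mu>0$, $\kappa=z_\mu^2/2$ and $\eta>0$.

(1) There is a Lipschitz function $u$ with compact support in $[1,\infty)$ such
that $\int u^2\dd t=1$ and
$\int\{\mu^2u^2/(2t)-2t(u')^2\}\dd t\ge\kappa-\eta$.

(2) There is a $C^2$ function $b$ with compact support in $(0,\infty)$ such that
$b'+(b^2+\mu^2)/(2t)\le\kappa+\eta$ for all $t\ge1$.
\qed

\head{Proof of Theorem 3.}
(1) For the stated $\delta$, Theorem 1(1) applies with $\nu^2+\sigma^2=1/6$ and
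$\gamma<0$. Since $\lambda_i\ge N\tau_N\to\infty$, the term $\gamma\lambda_i^{-2}$
absorbs $\OO(\lambda_i^{-5/2})$. Thus, uniformly on $\Delta_{\tau_N}$,
\[
r_\delta(\lambda_i,\vt_i)-\frac{1-\vt_i}2\le
\frac{(\alpha-1/2)\vt_i+\vt_i^2/12}{\lambda_i}+\oo(N^{-1})=\OO(N^{-1}).
\]
Corollary 1 gives the upper bound $(k-1)/(2N)+\OO(N^{-2})$. The lower bound
follows from Theorem 2(1), whose prior is supported in $\Delta_{\tau_N}$ for large
$N$.

In the binomial model, $S_\delta\ge N+2\alpha$, and so
$\ell(N,S_\delta)\ge2\alpha^2/N-\OO(N^{-2})$. From \eqref{cells},
\[
NR(\theta,q^\delta)\le\frac12+\frac{2\alpha-1+1/12-2\alpha^2+\oo(1)}N ,
\]
which is the required upper bound. The coefficient of $N^{-2}$ in Theorem 2(1) is
\[
-\frac{11}{12}-\int_0^1\Bigl\{\frac{\nu^2U(t)^2}{2t(1-t)}+2t(1-t)U'(t)^2\Bigr\}\dd t .
\]
Let $U^2$ be the $\mathrm{Beta}(\alpha,\alpha)$ density. The integral is zero if
$\nu=0$. If $\nu>0$, it equals
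\[
\nu^2\,\E\frac1{T(1-T)}-2\nu^2=2\nu(1+2\nu)-2\nu^2=2\alpha(\alpha-1).
\]
To obtain compact support, multiply $U$ by a function $\chi$ of $s=\min(t,1-t)$
that is zero for $s\le\eta^2$, one for $s\ge\eta$, and linear in $\log s$ between
these values. Then $\int t(1-t)(\chi')^2\dd t\le2/|\log\eta|$. Since $U$ is bounded,
the integral for the normalized function $\chi U$ tends to $2\alpha(\alpha-1)$ as
$\eta\to0$.

(2) Take $u$ and $b$ from Lemma 3. The prior with $U(t)=\prod_{i<k}u(t_i)$ and
$\tau=\tau_N$ is supported in $\Delta_{\tau_N}$ for large $N$. Theorem 2(2) gives
the lower bound with $\kappa-\eta$ in both models. For the upper bound, use
Theorem 1(2) with $L=N\tau_N$. Each summand in Corollary 1 is at most
$\{\kappa+\eta+\oo(1)\}/L$. For the largest cell, $t\ge1/(k\tau_N)\to\infty$, and
its summand is $\oo(1/L)$. Now let $\eta\to0$.

(3) Construct the predictive densities of (1) and (2) with $\eps/2$ in place of
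$\eps$. They are $\eps$-private in (M), and the same estimates give the upper
bounds. If $\cosh(\eps/2)\ge7$, the lower bound is Theorem 2(1). Otherwise, apply
Theorem 2(3) with the function $u$ of Lemma 3 for $\mu^2=\sigma^2(\eps/2)-1/6$. Let
$N\to\infty$, then $k\to\infty$, and then $\eta\to0$.
\qed

\vspace{0.35cm}
Next we remove the truncation. Write $r_\delta(\lambda)=r_\delta(\lambda,0)$ for
the risk with a Poisson count, and define
\[
\rho(\eps):=\inf_\delta\ \sup_{\lambda\ge0}\ r_\delta(\lambda).
\]

\head{Theorem 4.}
(1) In the binomial model, and in (P) with $k$ depending on $N$ in any way such
that $2\le k=\oo(N)$,
\[
\lim_{N\to\infty}\frac{NV_N(\eps,0)}{k-1}=\rho(\eps).
\]
In (M) with fixed $k\ge3$, every limit point of this ratio lies in
$[\rho(\eps),\rho(\eps/2)]$.

(2) There is a number $\eps_*$ with $\operatorname{arccosh}7<\eps_*\le\log50$ such
that $\rho(\eps)=1/2$ for $\eps\ge\eps_*$ and $\rho(\eps)>1/2$ for $\eps<\eps_*$.
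\qed

\vspace{0.35cm}
The proof rests on three lemmas about the Poisson problem.

\head{Lemma 4.}
(1) The infimum defining $\rho$ is attained, $1/2\le\rho<\infty$, and $\rho$ is
lower semicontinuous in $\eps$.

(2) For every $\eta>0$, there is a finitely supported prior on $\lambda\ge0$ such
that $\E\ell(\lambda,D)\ge\rho-\eta$ for every $\eps$-private estimator $D\ge0$
based on $X\sim\mathrm{Po}(\lambda)$.

(3) For every $\eta>0$, there is a positive $\delta$ such that $\delta(y)=y+1$ for
all large $y$ and $\sup_\lambda r_\delta(\lambda)\le\rho+\eta$.
\qed

\head{Lemma 5.}
If $\cosh\eps=7$, no $\delta$ satisfies $r_\delta(\lambda)\le1/2$ for all
$\lambda\ge0$.
\qed

\head{Lemma 6.}
Let $\eps=\log50$, $\delta(0)=0.469$, $\delta(1)=2$, and $\delta(y)=y+0.7$ for
$y\ge2$. Then $r_\delta(\lambda)\le1/2$ for all $\lambda\ge0$.
\qed

\vspace{0.35cm}
The function in Lemma 6 is modelled on the nonprivate rule of Braess and Sauer
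(2004), which uses the values $1/2$, $2$ and $y+3/4$.

\head{Proof of Theorem 4.}
(1) Take $\delta$ from Lemma 4(3), and first let $k$ be fixed. Uniformly in
$\lambda\in[0,N]$,
\[
r_\delta(\lambda,\vt)-\frac{1-\vt}2=r_\delta(\lambda)-\frac12+\oo(1).
\]
For bounded $\lambda$, this is the Poisson limit theorem, the losses having bounded
second moments. For large $\lambda$, both differences are $\OO(1/\lambda)$ by
Theorem 1. Hence each summand in Corollary 1 is at most $\rho+\eta-1/2+\oo(1)$, and
that of the largest cell is $\oo(1)$. We obtain
$NR(\theta,q^\delta)\le(k-1)(\rho+\eta)+\oo(1)$ uniformly in $\theta$. In (M) with
$k\ge3$, we carry out this construction with $\eps/2$. In (P), \eqref{cells} also
gives $NR(\theta,q^\delta)\le k(\rho+\eta)$, which suffices when $k\to\infty$. By
passing to subsequences, the upper bounds follow in all cases.

For the lower bound, draw $\lambda_1,\ldots,\lambda_{k-1}$ independently from the
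prior of Lemma 4(2), supported in $[0,K]$, say. Put
$\lambda_k=N-\sum_{i<k}\lambda_i=N-\oo(N)$ and $\theta_i=\lambda_i/N$. Then
\[
N\,\E R(\theta,q)\ge\sum_{i<k}\E\ell(\lambda_i,Nq_i).
\]
Consider $i=1$, and condition on $\lambda_2,\ldots,\lambda_{k-1}$. Put
$D=\min(Nq_1,K)+\eta$. The loss $\ell(\lambda_1,D)$ is bounded, and by \eqref{ell}
it is at most $\ell(\lambda_1,Nq_1)+\eta$.

Let $X'=(X_2,\ldots,X_k)$ in (P) and $X'=(X_2,\ldots,X_{k-1})$ in (M). The law of
$(\lambda_1,X_1,X')$ is within $\oo(1)$ in total variation of a law under which
$X_1\sim\mathrm{Po}(\lambda_1)$ and $X'$ is independent of $(\lambda_1,X_1)$. In
(M), this is the Poisson limit theorem. In (P), it holds because
$\mathrm{Po}(\lambda_k)$ is within $\OO(N^{-1/2})$ of
$\mathrm{Po}(\lambda_k+\lambda_1)$, which does not depend on $\lambda_1$. Both
estimates are uniform in the conditioning.

Given $X'$, the estimator $D$ is $\eps$-private as a function of $X_1$. In (M), we
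extend it by keeping its distribution constant beyond the largest possible value
of $X_1$. Lemma 4(2) now gives $\E\ell(\lambda_1,Nq_1)\ge\rho(\eps)-2\eta-\oo(1)$.
The same bound holds uniformly for $i<k$.

(2) By (1), $\rho$ is nonincreasing. By Lemmas 4(1) and 6, the set
$\{\eps\mid\rho(\eps)=1/2\}$ is closed and contains $[\log50,\infty)$. By Lemmas
4(1) and 5, it does not contain $\operatorname{arccosh}7$.
\qed

\section{Discussion}

As $\eps\to\infty$, the coefficient in Theorem 3(1) tends to that in
\eqref{komaki} with $k=2$. The two coefficients differ by at most
$2\hat\alpha(\hat\alpha-1)<1.15$, while one more observation lowers the risk by
about $1/(2N^2)$. In Komaki's binomial problem, therefore, privacy with
$\eps\ge\eps_0$ asymptotically costs less than three observations. For
$\eps<\eps_0$, the loss is worth about $2\kappa(\eps)/\tau_N$ observations, which is
unbounded. The change is the failure of the Hardy inequality
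$\int\{2t(u')^2-(\sigma^2-1/6)u^2/(2t)\}\dd t\ge0$. The same mechanism, with the same
Bessel functions, is familiar for inverse-square potentials (Case, 1950).

The two thresholds are different. In the binomial model with
$\eps_0\le\eps<\eps_*$, the minimax risk is $1/(2N)+\OO(N^{-2})$ under every
truncation satisfying \eqref{tau}, but its leading constant on $[0,1]$ exceeds
$1/2$. Thus the truncation in Theorem 3(1) cannot be dropped. For
$\eps\ge\log50$, on the other hand, Lemma 6 and \eqref{cells} give an explicit
private predictive density in (P) with risk at most $k/(2N)$ for all $k$, $N$ and
$\theta$.

We have not determined the exact value of $\eps_*$, the coefficient of $N^{-2}$ in
(P), or the thresholds in (M) for an individual $k\ge3$. For the last question,
Theorems 3 and 4 place the second-order threshold in $[\eps_0,2\eps_0]$, with limit
$2\eps_0$ as $k\to\infty$, and the first-order threshold in $[\eps_*,2\eps_*]$.

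\appendix
\section{Proofs of lemmas}

We use the following facts from Olver et al.\ (2010, Sections 5.11, 10.40 and
10.45). The digamma function satisfies
\begin{equation}\label{psi}
\frac1{2u}+\frac1{12u^2}-\frac1{120u^4}\le\log u-\psi(u)\le\frac1{2u}+\frac1{12u^2}
\qquad(u>0).
\end{equation}
For $\mu>0$, the function $K=K_{\mathrm i\mu}$ is real on $(0,\infty)$, has positive
zeros, and solves $z^2K''+zK'+(\mu^2-z^2)K=0$. As $z\to\infty$,
$K(z)\sim-K'(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$.

\head{Proof of Lemma 1.}
Let $Z^*$ be an integer variable with probabilities proportional to $p_1^z$ for
$z\ge0$ and to $p_2^{-z}$ for $z\le0$. It is a difference of two independent
geometric variables, so its variance is the claimed bound. We may assume that
$\E W^2<\infty$, and it suffices to compare variances. The hypotheses are invariant
under translation, so we may also assume that $\E W=\E Z^*=:c$.

Put $P_j=\E(W-j-1/2)_+$ and $Q_j=\E(-W-j-1/2)_+$. Then
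\[
P_j\ge p_1P_{j-1},\quad Q_j\ge p_2Q_{j-1}\quad(j\ge0),\qquad
P_{-1}=\tfrac12+c+Q_0,\quad Q_{-1}=\tfrac12-c+P_0 .
\]
In particular, $(1-p_1p_2)P_0\ge p_1(1/2+c)+p_1p_2(1/2-c)$, and there is a symmetric
bound for $Q_0$. For $Z^*$, all these relations are equalities. Hence each $P_j$
and $Q_j$ is at least its value for $Z^*$. Finally,
\[
2\sum_{j\ge0}(|w|-j-1/2)_+=w^2-\operatorname{dist}(w,\mathbb Z)^2,
\]
and therefore $\E W^2\ge2\sum_{j\ge0}(P_j+Q_j)\ge\E(Z^*)^2$.
\qed

\head{Proof of Lemma 2.}
After a random permutation of the indices, the pairs $(T_i,W_i)$ are
exchangeable, and the hypotheses still hold. Suppose that $\E(W_1^2/T_1)$ tends to
a finite limit $J$ along a subsequence. By tightness and a diagonal argument,
there is a limiting infinite exchangeable sequence $(T_i,W_i)_{i\ge1}$. It
satisfies $\E(W_1^2/T_1)\le J$ and $\E h(T,W-e_1+e_2)\ge p\,\E h(T,W)$ for every
Borel $h\ge0$.

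By de Finetti's theorem, the pairs are conditionally independent with a common
law $Q$, which is the almost sure limit of their empirical distributions. This
limit is unaffected by changing $W_1$ and $W_2$. Let $Q_\pm$ be the law of
$(T_1,W_1\pm1)$ under $Q$. Take for $h$ a function of $Q$ times a function of the
first two pairs, the latter ranging over a countable determining class. This
gives
\[
Q_-\otimes Q_+\ge p\,Q\otimes Q\quad\text{almost surely}.
\]
Let $p_1$ and $p_2$ be the infima of $Q_-(A)/Q(A)$ and $Q_+(A)/Q(A)$ over sets with
$Q(A)>0$. Evaluation on product sets shows that $p_1p_2\ge p$. Both numbers are less
than one, because no probability measure is invariant under a shift. Lemma 1,
applied to $Q$ weighted by $1/T_1$, yields
\[
\frac{\E_Q(W_1^2/T_1)}{\E_Q(1/T_1)}\ge\sum_{j\ge1}j(p_1^j+p_2^j)
\ge2\sum_{j\ge1}jp^{j/2}=\sigma^2(\eps/2).
\]
Multiplying by the denominator and averaging over $Q$ gives
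$J\ge\sigma^2(\eps/2)\E(1/T_1)$.
\qed

\head{Proof of Lemma 3.}
For $a>0$, the function $u_a(t)=K_{\mathrm i\mu}(\sqrt{2at})$ solves
\[
2(tu_a')'+\frac{\mu^2}{2t}u_a=au_a .
\]
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on
$[2,\infty)$.

(1) Since $u_\kappa(1)=0$, multiplication by $u_\kappa$ and integration by parts give
\[
\int_1^\infty\Bigl\{\frac{\mu^2u_\kappa^2}{2t}-2t(u_\kappa')^2\Bigr\}\dd t
=\kappa\int_1^\infty u_\kappa^2\,\dd t .
\]
Take $u$ proportional to $\chi(t/M)u_\kappa(t)$ on $[1,\infty)$ and zero elsewhere.
By the rapid decay of $u_\kappa$ and $u_\kappa'$, the claim holds for large $M$.

(2) Put $a=\kappa+\eta/2$. Then $u_a>0$ on a neighbourhood of $[1,\infty)$. The
function $b_0=2tu_a'/u_a$ satisfies $b_0'+(b_0^2+\mu^2)/(2t)=a$ and
$b_0(t)=\OO(\sqrt t)$. For $b(t)=\chi(t/M)b_0(t)$ and $t\ge1$,
\[
b'+\frac{b^2+\mu^2}{2t}\le a+\frac{\mu^2}{2M}+\frac{|\chi'(t/M)b_0(t)|}{M}
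\le a+\OO(M^{-1/2}).
\]
Choose $M$ large, and continue $b$ smoothly to $t<1$ so that it vanishes near zero.
\qed

\head{Proof of Lemma 4.}
(1) Theorem 1 with $\delta(y)=y+1$ shows that $\rho<\infty$. Let $\delta$ range over
the compact space $[0,\infty]^{\{0,1,\ldots\}}$, with $\ell$ extended by continuity
in its second argument. Every value of $Y$ has positive probability, so a
$\delta$ with finite maximum risk is positive and finite. By Fatou's lemma,
$r_\delta(\lambda)$ is jointly lower semicontinuous in $(\delta,\eps)$. This gives
attainment and the semicontinuity of $\rho$.

Under a gamma prior with shape $a$ and rate $s$, the smallest posterior expected
loss given $X=x$ is $F(x+a)/(1+s)$, where, by \eqref{psi},
\begin{equation}\label{F}
F(u):=u\{\psi(u+1)-\log u\}\ge\frac12-\frac1{12u}.
\end{equation}
Letting $s\to0$ and $a\to\infty$ gives $\rho\ge1/2$.

(2) We may assume that $\eta<\rho$. The closed sets
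$\{\delta\mid r_\delta(\lambda)\le\rho-\eta\}$, $\lambda\ge0$, have empty
intersection, and hence so do finitely many of them. By convexity and the minimax
theorem for a finite parameter set, there is a finitely supported prior with
$\E\ell(\lambda,\delta_0(Y))\ge\rho-\eta$, where $\delta_0(Y)=\E(\lambda\mid Y)$.
Given $X+Z\le0$, the law of $X+Z$ does not depend on $X$. Thus
$\delta_0(Y)=\E(\lambda\mid X+Z)$.

We compare $D$ with $\delta_0(Y)$ by the testing argument of Awan and Slavkovi\'c
(2018). We have
\[
\E\ell(\lambda,D)=\int_0^\infty
\bigl[\E(\lambda-t)_++\E\{(t-\lambda)1(D>t)\}\bigr]\frac{\dd t}t ,
\]
with a nonnegative integrand. Fix $t$, and put $\phi(x)=\Prob(D>t\mid X=x)$ and
$m_x=\E(\lambda\mid X=x)$. The second expectation is $\E\{(t-m_X)\phi(X)\}$, and
$m_x$ is nondecreasing. We claim that some test based on $X+Z$ makes this
expectation at least as small. If $t-m_x$ does not change sign, a constant test
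does so. Otherwise, let $j$ be the largest $x$ with $m_x\le t$. Privacy gives
\[
\phi(x+1)\le\Psi(\phi(x)),\qquad\Psi(u):=\min\{u/p,\ 1-p(1-u)\},
\]
and $\Psi$ is an increasing bijection of $[0,1]$.

Let $\phi^*(x)$ be the rejection probability of a test that rejects for large
$x+Z$, randomized at its threshold so that $\phi^*(j)=\phi(j)$. Infinite thresholds
are allowed. If the threshold is at least $x+1$, then $\phi^*(x+1)=\phi^*(x)/p$. If
it is at most $x$, then $1-\phi^*(x+1)=p\{1-\phi^*(x)\}$. As this test is private,
$\phi^*(x+1)=\Psi(\phi^*(x))$ in either case. Hence $\phi^*\ge\phi$ to the right of
$j$ and $\phi^*\le\phi$ to the left, which proves the claim. Among tests based on
$X+Z$, the best one is $1(\delta_0(Y)>t)$. Integration over $t$ gives
$\E\ell(\lambda,D)\ge\E\ell(\lambda,\delta_0(Y))$.

(3) Let $\delta^*$ attain $\rho$. At $\lambda=y$, the probability of $Y=y$ is at least
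a constant times $y^{-1/2}$. Thus $\ell(y,\delta^*(y))=\OO(\sqrt y)$, and
$\delta^*(y)/(y+1)$ is bounded away from zero and infinity. Put
\[
\omega(y)=\min\Bigl\{1,\Bigl(2-\frac{\log(y+1)}{\log M}\Bigr)_+\Bigr\},\qquad
\delta(y)=\omega(y)\delta^*(y)+\{1-\omega(y)\}(y+1),
\]
and let $M\to\infty$. The bound $\ell(\lambda,\delta(Y))\le C(1+\lambda^2+Y)$ holds
uniformly in $M$. For $\lambda\le\sqrt M$, the event $Y+1>M$ therefore contributes
$\oo(1)$, and $r_\delta(\lambda)\le\rho+\oo(1)$ uniformly. For $\lambda>\sqrt M$, the
event $|Y-\lambda|>\lambda/2$ contributes $\oo(1)$. Outside that event,
$|\omega(Y)-\omega(\lambda)|\le\log2/\log M$. Convexity and Theorem 1 give, uniformly,
\[
r_\delta(\lambda)\le\omega(\lambda)\rho+\{1-\omega(\lambda)\}/2+\oo(1)\le\rho+\oo(1).
\]
\qed

\head{Proof of Lemma 5.}
Here $\E Z^2=1/6$ and $\E Z^4=1/3$. Suppose that $r_\delta\le1/2$ everywhere. Fix
$a\in[1/2,1)$. Let $\Pi$ be the sum of a unit mass at zero and the measure
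$\lambda^{a-1}e^{-s\lambda}\dd\lambda/\Gamma(a)$. Its total mass is $1+s^{-a}$. The
continuous part gives the event $X=x$ the mass
\[
w_x^{(s)}=w_x(1+s)^{-x-a},\qquad w_x:=\frac{\Gamma(x+a)}{\Gamma(a)\,x!}\le1 .
\]
The posterior mean is $(x+a)/(1+s)$ for $x\ge1$. At $x=0$, the atom divides this
value by $1+1/w_0^{(s)}$. By \eqref{pyth},
\begin{align*}
\frac{1+s^{-a}}2\ge\int r_\delta\,\dd\Pi
&\ge\frac1{1+s}\Bigl\{\sum_{x\ge0}w_x^{(s)}F(x+a)
+aw_0^{(s)}\log\bigl(1+1/w_0^{(s)}\bigr)\Bigr\}\\
&\quad+\sum_{x\ge1}w_x^{(s)}\,\E\ell\Bigl(\frac{x+a}{1+s},\delta((x+Z)_+)\Bigr).
\end{align*}
Use \eqref{F} and $\sum_xw_x^{(s)}=s^{-a}$, and let $s\to0$. Since $s^{1-a}\to0$ and
$\sum_xw_x/(x+a)<\infty$, Fatou's lemma gives
\begin{equation}\label{excess}
0\ge a\log2-\frac12+\sum_{y\ge0}\Bigl\{J_y(a)-\frac{w_y}{12(y+a)}\Bigr\},
\end{equation}
where $J_0(a)=0$ and
\[
J_y(a):=\min_{d>0}\sum_{|z|<y}w_{y+z}\Prob(Z=z)\,\ell(y+a+z,d).
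\]

To let $a\uparrow1$, we need a summable lower bound for the summands in
\eqref{excess}. For large $y$, retain only $|z|\le y/2$ in $J_y(a)$. Uniformly in
$a$, we have $w_{y+z}=w_y\{1+\OO(|z|/y)\}$. The minimizing $d$ is the weighted mean
of $y+a+z$, and so $d=y+a+\OO(1/y)$. Hence
\[
\ell(y+a+z,d)=\frac{z^2}{2(y+a)}+\OO\Bigl(\frac{1+|z|^3}{y^2}\Bigr).
\]
Since $\E Z^2=1/6$, each summand is at least $-C/(y+1)^2$. By Fatou's lemma,
\eqref{excess} holds at $a=1$.

At $a=1$, all $w_x$ equal one, and the minimizer is $d=y+1$ by symmetry. Since
$\ell(d+z,d)+\ell(d-z,d)\ge z^2/d$, the $y$-th summand is at least
$-\E(Z^2;|Z|\ge y)/\{2(y+1)\}$. For $j\ge1$, we have
$\sum_{y=0}^j1/(y+1)\le7/6+j^2/3$. It follows that
\[
0\ge\log2-\frac12-\frac12\Bigl(\frac76\E Z^2+\frac13\E Z^4\Bigr)
=\log2-\frac{47}{72}>0.04,
\]
which is a contradiction.
\qed

\head{Proof of Lemma 6.}
We first bound $\log\lambda$ by a Poisson expectation, starting from an identity
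used for entropy estimation by Grassberger (1988). Let
$f(\lambda)=\int_0^\infty e^{-t}(\lambda+t)^{-1}\dd t$. Then
\[
\E\psi(X+1)=\log\lambda+e^{-\lambda}f(\lambda),
\]
since both sides have derivative $(1-e^{-\lambda})/\lambda$ and the same limit at
zero. The function $f$ is convex, $f'=f-1/\lambda$, and $f(2)=0.36132\ldots$. Its
tangent at $2$ gives $f(\lambda)\ge0.638-0.139\lambda$. Define
\[
G(0)=\psi(1)-0.638,\qquad G(1)=\psi(2)+0.139,\qquad G(x)=\psi(x+1)\quad(x\ge2).
\]
Then $\E G(X)\ge\log\lambda$.

Put $A(x)=\E\delta((x+Z)_+)$ and $B(x)=\E\log\delta((x+Z)_+)$. The identity
$\lambda\E h(X)=\E Xh(X-1)$ shows that $r_\delta(\lambda)-1/2\le\E\Phi(X)$, where
\[
\Phi(x):=A(x)-x-\tfrac12+x\{G(x-1)-B(x-1)\}
\]
and the last term is absent for $x=0$. We prove that $\Phi(x)<0$ for every $x$.

With $p=1/50$, the variable $(x+Z)_+$ equals $0$ with probability
$\frac{50}{51}p^x$, and equals $y\ge1$ with probability $\frac{49}{51}p^{|y-x|}$.
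Summing the geometric series for $A$, and dropping the positive terms with $y\ge6$
from $B$, gives the following bounds.
\[
\begin{array}{c|rrrr}
x&0&1&2&3\\\hline
A(x)\le&0.4994&1.9842&2.7057&3.7002\\
B(x-1)\ge&&-0.7287&0.6706&0.9930\\
G(x-1)\le&&-1.2150&0.5620&0.9228\\
\Phi(x)\le&-0.0006&-0.0021&-0.0115&-0.0104
\end{array}
\]

Now let $x\ge4$ and $u=\delta(x-1)=x-0.3$. The difference $\delta(y_+)-y-0.7$ is zero
for $y\ge2$, is $0.3$ for $y=1$, and is $-0.231-y$ for $y\le0$. Given $x+Z\le0$, the
mean of $-(x+Z)$ is $1/49<0.231$. Hence $A(x)\le x+0.7+0.3p^{x-1}$.

By the symmetry of $Z$,
\[
\log u-B(x-1)=\sum_{j\ge1}\Prob(Z=j)\,a_j,\qquad
a_j:=\log\frac{u^2}{(u+j)\,\delta((x-1-j)_+)} .
\]
For $j\le x-2$, we have $a_j\le-\log(1-j^2/u^2)\le j^2/(u^2-j^2)$. If also $j\ge2$,
this is at most $j^4/u^2$, because $u^2\ge(j+1)^2\ge j^4/(j^2-1)$. For $j\ge x-1$, we
have $j\ge0.8u$ and $u\ge3.7$, so that $a_j\le\log(u/0.469)\le u\le j^4/u^2$.
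Furthermore,
\[
\Prob(Z=1)<0.0193,\qquad
\sum_{j\ge2}j^4\Prob(Z=j)=\tfrac12\E Z^4-\Prob(Z=1)<0.0069 .
\]
Combining these estimates with \eqref{psi} and $x\log(x/u)\le0.3+0.045/u$, we obtain
\[
x\Phi(x)\le-\frac1{12}+0.3xp^{x-1}+\frac1{120x^2}+0.045\frac xu
+0.0193\frac{x^2}{u^2-1}+0.0069\frac{x^2}{u^2}.
\]
The right-hand side decreases for $x\ge4$ and is less than $-0.001$ at $x=4$.
\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aslan, M. (2006). Asymptotically minimax Bayes predictive densities.
{\it Ann. Statist.} 34, 2921--2938.
\item Awan, J. and Slavkovi\'c, A. (2018). Differentially private uniformly most
powerful tests for binomial data. arXiv:1805.09236.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal
distribution when the parameter space is restricted. {\it Ann. Statist.} 9,
1301--1309.
\item Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory.
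{\it J. Approx. Theory} 128, 187--206.
\item Case, K. M. (1950). Singular potentials. {\it Phys. Rev.} 80, 797--806.
\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise
to sensitivity in private data analysis. {\it Theory of Cryptography}, 265--284.
\item Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally
utility-maximizing privacy mechanisms. {\it SIAM J. Comput.} 41, 1673--1693.
\item Grassberger, P. (1988). Finite sample corrections to entropy and dimension
estimates. {\it Phys. Lett. A} 128, 369--373.
\item Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a
constrained Poisson vector. {\it Ann. Statist.} 20, 807--831.
\item Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for
multinomial models. {\it Electron. J. Statist.} 6, 934--957. arXiv:1112.0818.
\item Krichevskiy, R. E. (1998). Laplace's law of succession and universal
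encoding. {\it IEEE Trans. Inform. Theory} 44, 296--303.
\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order.
{\it Theory Probab. Appl.} 25, 552--568.
\item Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds.
(2010). {\it NIST Handbook of Mathematical Functions}. Cambridge University Press.
\item Schmutte, I. M. and Yoder, N. (2022). Information design for differential
privacy. arXiv:2202.05452.
\item Smith, A. (2011). Privacy-preserving statistical estimation with optimal
convergence rates. {\it Proc. 43rd ACM Symposium on Theory of Computing},
813--822.
\item Ye, J., Feldman, V. and Talwar, K. (2025). Instance-optimality for private
KL distribution estimation. arXiv:2505.23620.
\end{list}

\end{document}
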